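# Recovering Between-center Information in the Stratified Fine–Gray Model with Covariate-independent Center Effects and Known Censoring Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation and variable selection for competing risks data from many centers of fixed size, with a fixed number of covariates. Each center has its own baseline subdistribution hazard, a random function of unknown distribution. Baselines and censoring times are independent of the covariates, and potential censoring times are known.

For bounded covariates and follow-up, and hazards bounded above and away from zero, we determine all unbiased estimating functions and hence the information bound. Two identities generate them. One compares two patients of a center. The other compares groups of equal total risk in different centers.

If one active covariate is continuous and the stratified partial likelihood has nonsingular information, an explicit estimator attains the bound, and its penalized version has the oracle property. Suppose also that the patients' covariates are i.i.d., centered and elliptical. Then, without any boundedness conditions, the null coefficients and the direction of the prognostic index are estimated as efficiently as if the distribution of the center effects were known. In matched pairs, the gain over both the stratified and the marginal estimator can be arbitrarily large.

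## 1 Introduction

Deceased donor kidneys are ranked by risk indices estimated from national registries (Rao et al., 2009). An index for graft failure must allow for death with a functioning graft, which is a competing risk, and for unmeasured differences between transplant centers. The proportional subdistribution hazard (PSH) model of Fine and Gray (1999) handles the competing risk. It has been extended to multi-center data by stratification (Zhou et al., 2011), marginal modeling (Zhou et al., 2012) and frailties (Ha et al., 2014).

Fu et al. (2016) penalized the stratified and marginal models, and their simulations show a dilemma. When the baseline hazards of the centers had different shapes, the frailty model selected variables poorly. When centers had two patients, the stratified model had several times the error of the frailty model: 0.131 against 0.045 for the oracle estimators with 200 centers. They concluded that stratification may be unsuitable for matched data. Can one obtain the precision of a frailty model while leaving the baselines unspecified?

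This is the survival version of the recovery of inter-block information (Yates, 1940). The loss from stratification is discussed by Holt and Prentice (1974) and Glidden and Vittinghoff (2004), and Oakes and Feng (2010) combined stratified and unstratified tests for pairs. Efficient estimators are known for gamma frailties (Parner, 1998). Hahn (1994) and Bonhomme, Dano and Graham (2025) derived information bounds for an unspecified scalar frailty and a parametric baseline. In these efficiency results the frailty acts proportionally on the hazard. Later work on penalized Fine–Gray and stratified Cox models retains the partial likelihood (Hou, Bradic and Xu, 2017; Xia, Nan and Li, 2022). We know of no information bound or efficient estimator for arbitrary random baselines that are independent of the covariates.

A frailty model assumes a frailty distribution, proportional action, and independence from the covariates. In this paper we keep only the last assumption, and we take the potential censoring times to be known. We obtain the following results.

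1. Under boundedness conditions, we find all unbiased estimating functions and the information bound, for every center size and every joint distribution of the covariates (Theorem 1).
2. Given a continuous active covariate and nonsingular stratified information, we construct an estimator that attains this bound, and a penalized version with the oracle property. Without boundedness, both remain valid and at least as precise as their stratified counterparts (Theorem 2).
3. If the covariates are also i.i.d., centered and elliptical, ignorance of the center effects costs precision in only one parameter, the length of the coefficient vector. That cost cannot in general be removed (Theorem 3).
4. For pairs with normal covariates, the gain over both estimators of Fu et al. is unbounded (Theorem 4).

Several tools are borrowed. The duality between unbiased estimating functions and nuisance scores in mixtures is standard (Bickel et al., 1993; Bonhomme, 2012). So is the use of a growing set of moment conditions (Chamberlain, 1987; Ai and Chen, 2003). The role of elliptical covariates comes from single-index models (Li and Duan, 1989; Newey and Stoker, 1993). The main new step is Lemma 2, which shows that our two identities exhaust the model.

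Section 2 presents the model and the estimator. Section 3 compares efficiencies, and Section 4 discusses limitations. The conditions, theorems and proofs are in Appendices A–C.

## 2 Estimation and Variable Selection with Random Baselines

### 2.1 Notation

There are $K$ i.i.d. centers with $m\ge2$ patients each. We fix $m$ and the number $d$ of covariates, let $K\to\infty$, and usually omit the center index.

Patient $i$ has covariates $Z_i$ and graft failure time $T_i$, with $T_i=\infty$ if the patient dies first or the graft never fails. The potential censoring time $C_i\in(0,\infty]$ is known for every patient, as under administrative censoring. This is the censoring-complete setting of Fine and Gray (1999).

Let $O_i=T_i$ if $T_i\le C_i$, and $O_i=\infty$ otherwise. The data of a center are $D=(Z,C,O)$. As in the Fine–Gray analysis of such data, times of death are not used, and all efficiency statements refer to $D$.

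Write $\eta_i=\beta^TZ_i$, $\theta_i=e^{\eta_i}$ and $\theta_A=\sum_{i\in A}\theta_i$. These are evaluated at the true value $\beta_0$ unless stated otherwise.

### 2.2 Stratified PSH Model with Random Baselines

#### 2.2.1 Model

Each center has a finite, continuous cumulative baseline subdistribution hazard $\Lambda$, with $\Lambda(0)=0$. Given $(Z,C,\Lambda)$, the $T_i$ are independent and

$$\Pr(T_i>t\mid Z,C,\Lambda)=\exp\{-\theta_i\Lambda(t)\}.\tag{1}$$

The pair $(\Lambda,C)$ is independent of $Z$ and has an unknown distribution $\Pi$. Baselines may thus have different shapes, and censoring may depend on the center effect.

We can write $T_i=\inf\{t:\theta_i\Lambda(t)\ge\mathcal E_i\}$ with independent unit exponential variables $\mathcal E_i$. If $\Pi$ were known, the score and information for $\beta$ would be

$$U=\sum_iZ_ir_i,\qquad r_i=E(1-\mathcal E_i\mid D),\qquad I^\Pi=E(UU^T).$$

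Here $r_i$ depends on $Z$ only through $\eta=(\eta_1,\dots,\eta_m)$.

**Within-center comparisons.** Let $\Delta_{ij}=1\{T_i<T_j,\ T_i\le C_i\wedge C_j\}$ and $p_{ij}=\theta_i/(\theta_i+\theta_j)$. Given $\Lambda$ and the time of their first failure, patient $i$ fails before $j$ with probability $p_{ij}$, independently of the other patients. Hence, for every bounded function $H$ of $(Z,C,O_i\wedge O_j,(O_l)_{l\ne i,j})$,

$$g=H\{\Delta_{ij}-p_{ij}(\Delta_{ij}+\Delta_{ji})\}\tag{2}$$

has mean zero given $(Z,C,\Lambda)$.

The stratified partial likelihood score $U^S$ is a sum over $i<j$ of terms of this form. In each, $H$ is $(Z_i-Z_j)(\theta_i+\theta_j)$ divided by the total risk of the risk set. Its information is $I^S=E\{U^S(U^S)^T\}=E(U^SU^T)$.

**Between-center comparisons.** Fix $r\ge0$ and rational times $0<t_1<\dots<t_r$. An *arrangement* $\mathbf A=(A_1,\dots,A_r)$ is a list of disjoint nonempty groups of patients. It is *observable* if $C_i>t_j$ whenever $i\in A_j$. Put

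$$Y_{\mathbf A}=\prod_j\prod_{i\in A_j}1\{O_i>t_j\},\qquad x_{\mathbf A}=(\log\theta_{A_1},\dots,\log\theta_{A_r}).$$

Take two arrangements $\mathbf A,\mathbf A'$, possibly equal, and a bounded $\phi(C)$ that vanishes unless both are observable. Write $y=\phi Y_{\mathbf A}$ and $x=x_{\mathbf A}$, and define $y',x'$ likewise. By (1),

$$E(y\mid Z)=L(x),\qquad E(y'\mid Z)=L(x'),\qquad L(x)=E\Big[\phi(C)\exp\Big\{-\sum_je^{x_j}\Lambda(t_j)\Big\}\Big].$$

The same function $L$ appears in both. For example, the first failure among two patients with risks 1 and 2 is distributed as the failure of one patient with risk 3 in another center.

For bounded $b(Z)$, let $w$ minimize $E[\{b-w(x)\}^2+w(x')^2]$. Thus $w$ is the pooled regression of $(b,0)$ on $(x,x')$, and it is bounded. By its normal equations,

$$g=\{b-w(x)\}\{y-L(x)\}-w(x')\{y'-L(x')\}\tag{3}$$

still has mean zero if the data are generated with any other distribution in place of $\Pi$.

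Let $\mathcal G$ be the closed linear span of (2) and (3) in $L^2$ of the true distribution. Let $U^E$ be the componentwise projection of $U$ on $\mathcal G$, and put $I^E=E\{U^E(U^E)^T\}$. The components of $U^S$ lie in $\mathcal G$, so

$$I^S\le I^E\le I^\Pi.$$

Theorem 1 shows, under boundedness conditions, that $I^E$ is the information bound.

#### 2.2.2 Implementation Issues

Let $H$, $b$ and $\phi$ range over indicators of rectangles with rational or infinite endpoints, with $\phi$ multiplied by the indicator of observability. This gives a sequence $g_1,g_2,\dots$ whose span is dense in $\mathcal G$. We use its first $J=\lceil\log K\rceil$ members.

Compute the stratified estimator $\hat\beta$ from the first $\lceil K^{0.9}\rceil$ centers. The following steps use the remaining centers and are evaluated at $\hat\beta$. A bar denotes an average over these centers.

For a function of type (2), let $\hat g$ be its value at $\hat\beta$, and define its slope as

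$$H(\Delta_{ij}+\Delta_{ji})p_{ij}(1-p_{ij})(Z_i-Z_j)^T.$$

For a function of type (3), proceed as follows.

1. Pool the points $(x,b,y)$ and $(x',0,y')$ of all centers. Partition $\mathbb R^r$ into cubes of side $K^{-1/(8m)}$. On each cube use the monomials of degree at most $8m$, in coordinates rescaled to the unit cube.
2. Retain a cube if it contains at least $K^{1/2}$ points and the average Gram matrix of these points has smallest eigenvalue at least $1/\log K$.
3. On retained cubes, fit polynomials $\hat w$ and $\hat L$ by least squares to the second and third entries of the points. Put $e=b-\hat w(x)$ and $e'=-\hat w(x')$. Set a residual to zero if its cube is not retained.
4. Put $\hat g=e\{y-\hat L(x)\}+e'\{y'-\hat L(x')\}$, with slope
$$e\,\nabla\hat L(x)^T\frac{\partial x}{\partial\beta^T}+e'\,\nabla\hat L(x')^T\frac{\partial x'}{\partial\beta^T}.$$

Stack the $J$ functions in a vector $\hat g$. Let $\hat B$ be the $J\times d$ matrix of average slopes and $\hat\Omega=\overline{\hat g\hat g^T}$. With

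$$\hat\Gamma=(\hat\Omega+\mathrm{Id}/\log K)^{-1}\hat B,\qquad \hat I=\hat\Gamma^T\hat B,$$

the estimator and its variance estimate are

$$\tilde\beta=\hat\beta+\hat I^{-1}\hat\Gamma^T\,\overline{\hat g},\qquad \hat V=\hat I^{-1}\hat\Gamma^T\hat\Omega\hat\Gamma\hat I^{-1}.\tag{4}$$

After the pilot fit, only linear least squares is needed. Neither $\Pi$ nor any individual baseline is estimated.

### 2.3 Penalized Estimation

Following the quadratic approximation of Wang and Leng (2007), let $\tilde\beta^P$ minimize

$$\tfrac12(\beta-\tilde\beta)^T\hat V^{-1}(\beta-\tilde\beta)+\sum_{j=1}^dp_{\lambda_K}(|\beta_j|),\tag{5}$$

where the penalty is SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). Theorem 2 gives the oracle property for the global minimizer. The limiting covariance of the active coefficients is at most $(I^E_{11})^{-1}$, where the subscript denotes the active block. The stratified oracle estimator has covariance $(I^S_{11})^{-1}$.

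## 3 Efficiency Comparisons

### 3.1 General Center Effects

Suppose that the covariates of different patients are i.i.d. Under the nondegeneracy conditions of Theorem 3.a, $I^E-I^S$ is positive definite. Every contrast then gains from between-center comparisons, at every center size.

If the covariates are also centered and elliptical and $\beta_0\ne0$, Theorem 3.b gives

$$(I^E)^{-1}=(I^\Pi)^{-1}+\kappa\,\beta_0\beta_0^T\tag{6}$$

for some $\kappa\ge0$. The last term does not affect null coefficients or ratios of coefficients. These are the quantities that matter for excluding variables and ranking donors. No regular estimator based on a correctly specified frailty model estimates them more precisely than (4).

The last term is unavoidable. As the covariate effects become strong, the information about the logarithm of their common scale tends to zero, uniformly in $\Pi$ (Theorem 3.c).

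### 3.2 Matched Pairs

Consider pairs with normal covariates and a positive stable frailty of index $\alpha$, as in Section 3.2 of Fu et al. (2016), with known censoring times. The stratified and marginal models are both correct. Let $\sigma$ be the standard deviation of $\eta_i$, which is about 1.54 in their design for the stratified model.

The precision of each method for the direction of $\beta_0$ is described by a scalar $\iota$, its information per patient. Table 1 evaluates the bounds of Theorem 4.

**Table 1.** Information per patient when all patients are followed to graft failure. The entries are analytic.

| $\sigma$ | $\alpha$ | Stratified | Marginal | Estimator (4) |
|---|---|---|---|---|
| 1.54 | 0.7 | ≤ 0.184 | 0.49 | ≥ 0.580 |
| 1.54 | 0.4 | ≤ 0.184 | 0.16 | ≥ 0.397 |
| 3 | 0.2 | ≤ 0.095 | 0.04 | ≥ 0.347 |

With competing risks and censoring independent of the frailty, the gain over the better of the two existing methods remains unbounded as $\sigma\to\infty$ and then $\alpha\to0$. Theorem 4.b gives an example in which the gain over stratification is unbounded for every contrast, including the size of the hazard ratios.

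## 4 Discussion

For elliptical covariates, the advantage of a correct frailty model in estimating null coefficients comes entirely from independence between center effects and covariates. The frailty distribution and its proportional action can both be dropped. Independence is a real assumption, however. If it fails, (4) can be inconsistent while the stratified estimator remains valid.

We have not treated unknown potential censoring times, a growing number of covariates, or attainment of the bound when all covariates are discrete. Without boundedness, efficiency is proved only for the contrasts in Theorem 3.b. The tuning constants in Section 2.2.2 were chosen for the proof, and we have not assessed finite-sample performance.

## Appendix A. The Information Bound

Each theorem uses some of the following conditions.

- **A1.** The model of Section 2.2.1 holds, and $Z$ has finite moments of all orders.
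- **A2.** $Z$ is bounded and $C_i\le\tau<\infty$. Almost surely, $\Lambda$ has a density on $[0,\tau]$ that lies between two positive constants.
- **A3.** $I^S$ is positive definite.
- **A4.** For some covariate with a nonzero coefficient, its values for the $m$ patients have a joint Lebesgue density given the other covariates.
- **A5.** $\beta_0\ne0$, and $E(Z_i\mid\eta)=\zeta\eta_i$ for a fixed vector $\zeta$ and all $i$.

If $\beta_0\neq0$, Condition A5 holds for i.i.d. centered elliptical covariates with nonsingular covariance.

Let $\mathcal H=\{\psi(D)\in L^2:E(\psi\mid Z)=0\}$, so that $\mathcal G\subset\mathcal H$. Let $\mathcal P$ be the convex set of distributions $\Pi'$ under which the hazard is bounded by some constant and the law of $C$ has a bounded density with respect to its true law. Under A2, each $\Pi'\in\mathcal P$ gives $D$ a bounded likelihood ratio $\ell_{\Pi'}$ at $\beta_0$. Let $\mathcal T\subset\mathcal H$ be the closed span of the functions $\ell_{\Pi'}-1$.

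**Theorem 1.** *The following hold under Conditions A1 and A2.*

*(a) A function $\psi\in\mathcal H$ has mean zero under $(\beta_0,\Pi')$ for all $\Pi'\in\mathcal P$ if and only if $\psi\in\mathcal G$. That is, $\mathcal H=\mathcal T\oplus\mathcal G$.*

*(b) If $I^E$ is nonsingular, the limit law of every regular estimator of $\beta$ is a convolution of $N\{0,(I^E)^{-1}\}$ with another law. This holds even if the law of $Z$ is known.*

### A.1 Two Lemmas

**Lemma 1.** *Assume A1, and let $\psi\in\mathcal H$ be orthogonal to $\mathcal G$. For rational $t_1<\dots<t_r$ and almost every $c$, there is one function $M_c$ such that*
$$E(\psi Y_{\mathbf A}\mid Z,C=c)=M_c(x_{\mathbf A})$$
*for all arrangements observable at $c$.*

*Proof.* Put $F=E(\psi y\mid Z)$ and $F'=E(\psi y'\mid Z)$, and let $M$ be the pooled regression of $(F,F')$ on $(x,x')$. Orthogonality to (3) and the normal equations for $M$ and $w$ give

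$$0=E(bF)-E\{w(x)F+w(x')F'\}=E[b\{F-M(x)\}]$$

for all $b$. Thus $F=M(x)$. Exchanging the arrangements gives $F'=M(x')$.

These are continuous linear restrictions on $(F,F')$, and $\phi$ is arbitrary. They therefore hold conditionally on almost every $c$ at which both arrangements are observable. So the functions belonging to two arrangements agree wherever the laws of $x$ and $x'$ both have positive density with respect to a common dominating measure. There are finitely many arrangements, and their functions can be joined into one. ∎

The second lemma is stated for general collections of centers, which allows an induction. Fix a starting time $t_0$ and finite horizons $c_1,\dots,c_m$.

A *design* is a finite measure $\nu$ on a standard Borel space. Each point $\omega$ carries, measurably, a possibly empty set $P\subset\{i:c_i>t_0\}$ of patients, with risks $\theta_i$ in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. The outcome $o_i$ ranges over $(t_0,c_i)\cup\{\infty\}$, equipped with Lebesgue measure and a unit mass at $\infty$. Let $\mu$ be the product of these measures over $P$. For bounded $\lambda\ge0$, let $E_\lambda$ denote expectation for independent patients with hazards $\theta_i\lambda$ after $t_0$.

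Let $\psi(\omega,o)$ and $q(\omega,o)$ be square integrable with respect to $\nu$ and $\mu$. Call $\psi$ *unbiased* if $\int E_\lambda\psi\,d\nu=0$ for all $\lambda$. Call $q$ *coherent* if it has the following two properties.

**(C1)** For $i\ne j$ in $P$, almost everywhere in $\omega$, in $t<c_i\wedge c_j$ and in the other outcomes,
$$\frac1{\theta_i}\int_{o_j>t}q\big|_{o_i=t}=\frac1{\theta_j}\int_{o_i>t}q\big|_{o_j=t}.$$

**(C2)** For each $r\ge0$ and rational $t_1<\dots<t_r$ after $t_0$, there is a Borel function $M$ such that, for almost every $\omega$,
$$\int Y_{\mathbf A}\,q\,d\mu=M(x_{\mathbf A})$$
for all observable arrangements within $P$.

**Lemma 2.** *In every design, if $\psi$ is unbiased and $q$ is coherent, then $\iint\psi q\,d\mu\,d\nu=0$.*

*Proof.* We use induction on the largest size of $P$ plus the number of distinct horizons that occur. If there are no patients, $q$ is constant by (C2) with $r=0$, and $\int\psi\,d\nu=0$. Otherwise let $c$ be the smallest horizon. We write $t_0=0$ to simplify notation.

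*Step 1: separating the total risks.* We reduce to the case where $f(\theta_P)\psi$ is unbiased for every smooth $f$.

Fix $0<\varepsilon<c$. Let $o^\varepsilon$ be obtained from $o$ by mapping $(0,c)$ increasingly and affinely onto $(\varepsilon,c)$, leaving later times fixed. For a smooth function $F$ on $[0,\varepsilon]^P$, which may depend on $\omega$, define

$$(\mathcal K_F\psi)(o)=\sum_{B\subset P}\int_{(0,\varepsilon)^B}\psi(t_B,o^\varepsilon_{P\setminus B})\,\Big\{\prod_{i\in B}(-\partial_i)F\Big\}(t_B,\varepsilon,\dots,\varepsilon)\,dt_B.$$

This treats $F$ as a signed joint survival function on $[0,\varepsilon]$, with $B$ the set of patients who fail there.

Write $\langle a\rangle=\sum_{i\in P}\theta_ia(t_i)$. Suppose $F=\exp(-\langle\Lambda_1\rangle)$ for a smooth cumulative hazard $\Lambda_1$. Then $E_\lambda\mathcal K_F\psi$ is the expectation of $\psi$ under the baseline that follows $\Lambda_1$ up to $\varepsilon$ and the time-changed $\lambda$ afterwards. So $\mathcal K_F\psi$ is unbiased.

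Such functions $F$ are closed under products. Every smooth $a$ with $a(0)=0$ is a difference of smooth cumulative hazards. Moreover, polynomials approximate smooth functions in $C^m$ on compact sets. It follows that $\mathcal K_F\psi$ is unbiased whenever $F$ is a fixed smooth function of finitely many such sums $\langle a\rangle$.

Choose $m+1$ disjoint open intervals in $(0,\varepsilon)$, and a closed subinterval $J_l$ of the $l$th. Choose smooth functions as follows:

- $a_l\ge0$ is supported in the $l$th interval and equals one on $J_l$;
- $h_l$ equals zero to the left of $J_l$ and one to its right;
- $\chi\ge0$ satisfies $\chi(0)=1$ and vanishes on $[\theta_-,\infty)$.

For $A\subset P$ put

$$\pi_l=\frac{\chi(\langle a_l\rangle)}{\sum_{l'}\chi(\langle a_{l'}\rangle)},\qquad F_A=\sum_l\pi_l\prod_{i\in A}h_l(t_i)\prod_{i\in P\setminus A}\{1-h_l(t_i)\}.$$

One of the $m+1$ intervals contains no $t_i$, so the denominator is at least one. If $\pi_l\ne0$, no $t_i$ lies in $J_l$, and every $h_l(t_i)$ is zero or one. Therefore

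$$\sum_AF_A=1,\qquad\sum_Af(\theta_A)F_A=\sum_l\pi_l\,f(\langle h_l\rangle).$$

The last expression is a fixed smooth function of sums $\langle a\rangle$. Hence, with $\psi_A=\mathcal K_{F_A}\psi$, the function $\sum_Af(\theta_A)\psi_A$ is unbiased for every smooth $f$.

Each $\psi_A$ is square integrable. It depends only on $o_A$, because $F_A$ vanishes when $t_i=\varepsilon$ for some $i\notin A$. Also $\sum_A\psi_A(o)=\psi(o^\varepsilon)$, which converges to $\psi$ in $L^2$ as $\varepsilon\to0$.

Form a new design with points $(\omega,A)$, measure $\nu$ times counting measure, and patients $A$. On it use $\psi_A$ and the marginal of $q$ on $o_A$. This marginal is coherent, and the induction parameter has not increased. The integral of the product is $\iint\psi(o^\varepsilon)q\,d\mu\,d\nu$. It suffices to show that this vanishes for every $\varepsilon$, which proves the reduction.

*Step 2: conditioning on the first failure.* Assume now that $f(s)\psi$ is unbiased for all smooth $f$, where $s=\theta_P$. For $t\le c$, let $v(t)$ be the conditional expectation of $\psi$ under $\lambda$ given no failure by $t$. Let $v_i(t)$ be its conditional expectation given that $i$ fails first, at $t$.

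Setting the hazard to zero before $t$ shows that $\int f(s)v(t)\,d\nu=0$ for all $t$ and $f$. The function $v$ is absolutely continuous, with

$$v'(t)=\lambda(t)\Big\{s\,v(t)-\sum_{i\in P}\theta_iv_i(t)\Big\}.$$

Apply the preceding identity to both $f(s)$ and $sf(s)$. For positive $\lambda$, this gives $\int f(s)\sum_i\theta_iv_i(t)\,d\nu=0$ for almost every $t$.

Disintegrate $\nu$ into measures $\nu_s$ according to $s$. Use countable dense families of $f$ and of positive $\lambda$, and then continuity in $\lambda$. For almost every $(s,t)$ and all $\lambda$, we obtain

$$\int\sum_i\theta_iv_i(t)\,d\nu_s=0,\qquad\int v(c)\,d\nu_s=0.\tag{A.1}$$

Consider two smaller designs.

- The first has points $(\omega,i)$, measure $\theta_i\nu_s$, patients $P\setminus\{i\}$ and starting time $t$. On it use $\psi|_{o_i=t}$ and $\theta_i^{-1}q|_{o_i=t}$, with the other outcomes after $t$.
- The second has measure $\nu_s$, the patients with $c_i>c$, and starting time $c$. On it use the restrictions of $\psi$ and $q$ to the event of no failure by $c$.

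By (A.1), both restrictions of $\psi$ are unbiased. Both restrictions of $q$ inherit (C1), by Fubini's theorem.

To verify (C2), take an arrangement $\mathbf A$ in either smaller design. Put $R=P\setminus\bigcup_jA_j$ and

$$G(u)=\int1\{o_l>u\text{ for all }l\in R\}\,Y_{\mathbf A}\,q\,d\mu.$$

Suppose $R$ is nonempty. Apply (C2) to $(R,A_1,\dots,A_r)$ at rational $u<c\wedge t_1$, reading $t_1=\infty$ if $r=0$. Since $\theta_R=s-\sum_j\theta_{A_j}$ and $G$ is continuous, the whole function $G$ on $(0,c\wedge t_1]$ is determined measurably by $(s,x_{\mathbf A})$. If $R$ is empty, which occurs exactly when $s=\sum_j\theta_{A_j}$, the same follows from (C2) for $\mathbf A$.

In the second design, the integral required in (C2) is $G(c)$. For the first, note that $-G'(t)$ is a sum over the member of $R$ who fails at $t$. By (C1), its terms are proportional to the risks of these members. The required integral is therefore $-G'(t)/\theta_R$, for almost every $t$. In both cases it is a function of $x_{\mathbf A}$ once $(s,t)$ is fixed. There are only countably many choices of rational times, so coherence holds for almost every $(s,t)$.

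By induction, the integral of the product vanishes in each smaller design. Splitting $\iint\psi q\,d\mu\,d\nu$ according to the first failure expresses it as an integral of these quantities over $s$ and $t$. Hence it is zero. ∎

### A.2 Proof of Theorem 1.a

The functions (2) and (3) have mean zero under every $\Pi'$, so $\mathcal G\perp\mathcal T$. It remains to show that a function $\psi\in\mathcal H$ orthogonal to both is zero.

For each value $c$ of $C$, take the design in which $\nu$ is the law of $Z$ and $P=\{1,\dots,m\}$. Let $p_0$ be the true density of $O$ given $(Z,C)$ with respect to $\mu$. By A2 it is bounded above and away from zero.

Consider distributions $\Pi'$ with a fixed bounded hazard and with $C$ conditioned on an event of positive probability. Orthogonality to $\mathcal T$, applied to a countable dense family of hazards, shows that $\psi$ is unbiased for almost every $c$.

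The function $q=\psi p_0$ satisfies (C1) by orthogonality to (2), and (C2) by Lemma 1. Lemma 2 now gives $\iint\psi^2p_0\,d\mu\,d\nu=0$ for almost every $c$. Thus $\psi=0$. ∎

### A.3 Proof of Theorem 1.b

For $a\ge0$ and $\Pi'\in\mathcal P$, consider the path

$$\big(\beta_0+\varepsilon h,\ (1-a\varepsilon)\Pi+a\varepsilon\Pi'\big),\qquad\varepsilon\ge0,$$

with the law of $Z$ fixed. Its likelihood ratio has bounded derivatives in $\varepsilon$. It is therefore differentiable in quadratic mean, with score $h^TU+a(\ell_{\Pi'}-1)$.

These scores form a convex cone. By part (a), the components of $U-U^E$ lie in $\mathcal T$ and $U^E\perp\mathcal T$. So the efficient influence function is $(I^E)^{-1}U^E$.

For a convex tangent cone, the limit law of a regular estimator has as a convolution factor the centered normal law with the covariance of the efficient influence function (van der Vaart, 1998, Theorem 25.20). This proves the claim. ∎

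## Appendix B. Large Sample Properties of the Estimators

Subscripts 1 and 2 denote the nonzero and zero blocks of $\beta_0$.

**Theorem 2.** *The following hold under Conditions A1, A3 and A4.*

*(a) $\sqrt K\,\hat V^{-1/2}(\tilde\beta-\beta_0)\to N(0,\mathrm{Id})$ in distribution, and*
$$(I^\Pi)^{-1}-o_p(1)\le\hat V\le(I^E)^{-1}+o_p(1).$$

*(b) (Efficiency) If A2 also holds, then $\hat V\to(I^E)^{-1}$ in probability and*
$$\sqrt K(\tilde\beta-\beta_0)=K^{-1/2}\sum_k(I^E)^{-1}U^E(D_k)+o_p(1).$$

*(c) (Oracle properties) If $\lambda_K\to0$ and $\sqrt K\lambda_K\to\infty$, then $\Pr(\tilde\beta^P_2=0)\to1$. With $\hat W=\{(\hat V^{-1})_{11}\}^{-1}$,*
$$\sqrt K\,\hat W^{-1/2}(\tilde\beta^P_1-\beta_{01})\to N(0,\mathrm{Id}),\qquad\hat W\le(I^E_{11})^{-1}+o_p(1).$$

### B.1 Proof of Theorem 2.a

The pilot uses $o(K)$ centers, so its removal does not affect the normalization. Let $\mathcal F$ be generated by the pilot data and all covariates. Write $E_K$ for the average, over the remaining centers, of expectations given $\mathcal F$. A subscript 0 on $x$ or $x'$ means evaluation at $\beta_0$.

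Define $g^\circ$ to be (2) at $\beta_0$ for a within-center function, and

$$g^\circ=e\{y-L(x_0)\}+e'\{y'-L(x_0')\}$$

for a between-center function. Given $\mathcal F$, the stacked vectors $g^\circ$ are independent across centers and have mean zero. Put $B_K=E_K(g^\circ U^T)$ and $\Omega_K=E_K(g^\circ g^{\circ T})$.

Differentiation of conditional means in $\beta$ shows how $B_K$ is related to $\hat B$. It is obtained by replacing $(\hat\beta,\hat L)$ with $(\beta_0,L)$, keeping $e,e'$ fixed, and taking conditional expectations.

*Step 1: expansion.* The stratified log partial likelihood is concave, so A3 gives $|\hat\beta-\beta_0|=O_p(K^{-0.45})$. By A1, the largest covariate is $O_p(K^{0.01})$.

All derivatives of $\exp(-e^x)$ are bounded. The derivatives of $L$ of each order are thus bounded uniformly over $\Pi$ and over the sequence $g_l$. On every cube, $L$ is within $O(K^{-1})$ of its Taylor polynomial of degree $8m$.

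On each cube, the residuals $e,e'$ are orthogonal to these polynomials, and their sum of squares is at most the number of points. The retention rule gives $|e|,|e'|=O(\log K)$.

Each center contributes at most two points to a cube. Hoeffding's inequality and a union bound show that the rescaled coefficients of $\hat L$ differ from the Taylor coefficients by $O_p(K^{-1/4}\log^2K)$, uniformly over retained cubes and $l\le J$. Differentiation multiplies this error by at most $O(K^{1/16})$.

These bounds, Chebyshev's inequality for the remaining averages, and a second-order expansion in $\beta$ give, uniformly over entries,

$$\hat B-B_K=O_p(K^{-1/8}),\qquad\hat\Omega-\Omega_K=O_p(K^{-1/8}),$$
$$\overline{\hat g}=\overline{g^\circ}+B_K(\beta_0-\hat\beta)+O_p(K^{-3/4}).\tag{B.1}$$

In the last equation, orthogonality of the residuals removes $\hat L$ exactly and removes $L$, evaluated at $\hat\beta$, up to $O(K^{-1})$.

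*Step 2: convergence of each function.* We show that $E_K(g_l^\circ-g_l)^2\to0$ in probability for each fixed $l$. Only type (3) needs an argument.

Let $\rho_\beta$ be the sum of the laws of $x$ and $x'$ at $\beta$, and let $\rho^b_\beta$ be the law of $x$ weighted by $b$. By A4 they have densities, and $w=d\rho^b_{\beta_0}/d\rho_{\beta_0}$.

Changing $\beta_0$ to $\beta$ has the same effect on $\eta$ as an affine change of the continuous covariate, given the others. This change tends to the identity as $\beta\to\beta_0$. By continuity of affine changes in $L^1$, both measures are continuous at $\beta_0$ in total variation.

For each cube, form the sums in the normal equations for $\hat w$, divided by the number of centers. Compare them with the corresponding moments of the uniform law on the cube, multiplied by its $\rho_{\beta_0}$ or $\rho^b_{\beta_0}$ mass. The absolute differences, summed over cubes, are $o_p(1)$, for three reasons:

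- A fixed ball meets $O(K^{1/8})$ cubes, each with sampling error $O(K^{-1/2})$ in mean.
- The mass outside a large ball is small.
- The averages of an integrable density over the cubes converge to it in $L^1$.

Thus, apart from cubes of total population and empirical mass $o_p(1)$, every cube has mass at least $K^{-1/4}$ and relative errors $o_p(1)$. These cubes are retained. On them, $\hat w$ is uniformly within $o_p(1)$ of the ratio of the two masses.

That ratio converges to $w$ in $L^1(\rho_{\beta_0})$. Also $w(x)-w(x_0)\to0$ in probability, by continuity in total variation and approximation of $w$ by continuous functions. The same holds for $x'$. The remaining cubes contribute $o_p(1)$, by the bound on the residual sum of squares. The claim follows.

*Step 3: the limit law.* Put $\Gamma_K=(\Omega_K+\mathrm{Id}/\log K)^{-1}B_K$ and $I_K=\Gamma_K^TB_K$. For any fixed matrix $\Gamma$ with finitely many nonzero rows, completing the square gives

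$$I_K\ge\Gamma^TB_K+B_K^T\Gamma-\Gamma^T(\Omega_K+\mathrm{Id}/\log K)\Gamma.$$

By Step 2, the right side converges in probability. Its limit is arbitrarily close to $I^E$ when $\Gamma^Tg$ is close to $U^E$. Hence $I_K\ge I^E-o_p(1)$.

Let $\Psi=I_K^{-1}\Gamma_K^Tg^\circ$ and $V_K=E_K(\Psi\Psi^T)$. The dimension $J$ and the norms of the regularized inverses are $O(\log K)$. Thus (B.1) yields

$$\sqrt K(\tilde\beta-\beta_0)=\sqrt K\,\overline\Psi+o_p(1),\qquad\hat V=V_K+o_p(1).\tag{B.2}$$

By construction, $V_K\le I_K^{-1}$ and $E_K(\Psi U^T)=\mathrm{Id}$. The Cauchy–Schwarz inequality then gives $V_K\ge(I^\Pi)^{-1}-o_p(1)$. On $\mathcal F$-measurable events of probability tending to one, $\Psi$ is bounded by a power of $\log K$. The conditional Lindeberg theorem completes the proof. ∎

We record a consequence. Let $a$ be a fixed vector, and suppose that $\varphi\in\mathcal H$ satisfies

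$$E_K(a^T\Psi\,\varphi)\to E\varphi^2\ \text{ in probability},\qquad E\varphi^2=a^T(I^E)^{-1}a.\tag{B.3}$$

Expanding the square gives $E_K(a^T\Psi-\varphi)^2\to0$. By (B.2), $a^T\tilde\beta$ is then asymptotically linear with influence function $\varphi$.

### B.2 Proof of Theorem 2.b

Let $\xi=\ell_{\Pi'}-1$ with $\Pi'\in\mathcal P$. For type (2), $E_K(g^\circ\xi)=0$. For type (3), it is the average of

$$e(L_{\Pi'}-L)(x_0)+e'(L_{\Pi'}-L)(x_0').$$

This is $O_p(K^{-0.4})$ uniformly in $l$, by smoothness and orthogonality of the residuals. Hence $E_K(\Psi\xi)\to0$.

Since $V_K=O_p(1)$, the same holds for every $\xi\in\mathcal T$. By Theorem 1.a, this includes the components of $U-U^E$. Therefore $E_K\{\Psi(U^E)^T\}\to\mathrm{Id}$, and (B.3) holds with $\varphi=a^T(I^E)^{-1}U^E$ for every $a$. Both assertions follow. ∎

### B.3 Proof of Theorem 2.c

Both penalties are constant beyond a fixed multiple of $\lambda_K$ and have maximum $O(\lambda_K^2)$. They satisfy $p_{\lambda_K}(t)\ge\lambda_Kt/2$ for $t\le\lambda_K$.

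Let $\beta^\circ=(\tilde\beta_1-\hat V_{12}\hat V_{22}^{-1}\tilde\beta_2,\,0)$, which minimizes the quadratic term subject to $\beta_2=0$. Suppose that $\beta$ gives (5) a value no larger than $\beta^\circ$ does.

Its quadratic term is $O_p(\lambda_K^2)$, so its active coordinates lie where the penalty is constant. Cancelling those penalties shows that its quadratic term is $O_p(K^{-1})$. Thus $|\beta_2|=O_p(K^{-1/2})$.

At $\beta^\circ$, the gradient of the quadratic term is zero in the first block and $O_p(K^{-1/2})$ in the second. The value at $\beta$ therefore exceeds that at $\beta^\circ$ by at least

$$\{\lambda_K/2-O_p(K^{-1/2})\}\|\beta_2\|_1+\tfrac12(\beta-\beta^\circ)^T\hat V^{-1}(\beta-\beta^\circ).$$

So $\tilde\beta^P=\beta^\circ$ with probability tending to one. Its limit law follows from (B.2) and the conditional central limit theorem, since $\hat W=\hat V_{11}-\hat V_{12}\hat V_{22}^{-1}\hat V_{21}$. The bound on $\hat W$ follows from $\hat V^{-1}\ge I^E-o_p(1)$. ∎

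## Appendix C. Comparison with the Stratified, Marginal and Frailty Models

### C.1 General Center Effects

Write $j^S$, $j^E$ and $j^\Pi$ for $\beta_0^TI\beta_0$ with $I=I^S$, $I^E$ and $I^\Pi$. These are the informations for the logarithm of the length of $\beta$, with its direction fixed.

**Theorem 3.** *Assume A1.*

*(a) Suppose A3 holds, the $Z_i$ are i.i.d., and $\Pr\{\min_iC_i>t,\ \Lambda(t)>0\}>0$ for some $t$. Then $I^E-I^S$ is positive definite.*

*(b) Under A3 and A5, equation (6) holds with $\kappa=1/j^E-1/j^\Pi$, and so does its analogue for the active blocks. If A4 also holds and $a^T\beta_0=0$, then $a^T\tilde\beta$ has influence function $a^T(I^\Pi)^{-1}U$, which is the efficient one when $\Pi$ is known.*

*(c) Let $\beta_0=\sigma\gamma$, where $\gamma^T(Z_i-Z_j)\ne0$ almost surely for $i\ne j$. Then $j^E\to0$ as $\sigma\to\infty$, uniformly in $\Pi$.*

For a nonrandom baseline, $j^\Pi=\sum_iE[\eta_i^2\{1-e^{-\theta_i\Lambda(C_i)}\}]$. Under A2, with centered covariates, this tends to infinity in the setting of (c). Thus $\kappa$ can be arbitrarily large in cases where $I^E$ is the information bound.

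#### C.1.1 Proof of Theorem 3.a

We have $I^E-I^S=\operatorname{Cov}(U^E-U^S)$. If $a^T(I^E-I^S)a=0$ for some $a\ne0$, then $\psi=a^T(U-U^S)$ is orthogonal to $\mathcal G$.

We may take $t$ rational. Let $A=\{2,\dots,m\}$ and $y=1\{\min_iC_i>t\}\prod_{i\in A}1\{T_i>t\}$. By Lemma 1, $E(\psi y\mid Z)$ does not depend on $Z_1$. Neither does $E(Uy\mid Z)=\partial L(\log\theta_A)/\partial\beta$. Hence $E(a^TU^Sy\mid Z)$ does not depend on $Z_1$.

The increments of $U^S$ after $t$ have conditional mean zero. When $y=1$, only patient 1 can fail before $t$. With $\bar Z_A=\sum_{i\in A}\theta_iZ_i/\theta_A$, it follows that

$$E(a^TU^Sy\mid Z)=a^T(Z_1-\bar Z_A)\,\frac{\theta_A}{\theta_1+\theta_A}\,\Pr(y=1,\ T_1\le t\mid Z).$$

The last two factors are positive. So the sign of $a^T(Z_1-\bar Z_A)$ does not depend on $Z_1$.

The $Z_i$ are i.i.d. Given the others, $a^TZ_1$ therefore almost surely has positive probability of being at most their minimum, and of being at least their maximum. The sign must be zero. Then $a^TZ_1$ is constant, contradicting A3. ∎

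#### C.1.2 Proof of Theorem 3.b

Given $\eta$, the covariates are independent of $(C,O)$. In (3), take $\mathbf A=\mathbf A'$ to consist of single patients, and replace $b$ by $b-E(b\mid\eta)$, so that $w=0$.

The products $by$ span a dense subspace of $L^2$, and

$$by-E(by\mid\eta,C,O)=\{b-E(b\mid\eta)\}y.$$

Subtracting the conditional mean given $Z$ turns the right side into (3). Hence $\mathcal G$ contains every $\psi\in\mathcal H$ with $E(\psi\mid\eta,C,O)=0$.

By A5, this applies to the components of $U_\perp=\sum_i(Z_i-\zeta\eta_i)r_i$. The decomposition $U=U_\perp+\zeta\,\beta_0^TU$ is orthogonal, with $\beta_0^T\zeta=1$ and $\beta_0^TU_\perp=0$. Writing $I_\perp=\operatorname{Cov}(U_\perp)$, we obtain

$$I^E=I_\perp+j^E\zeta\zeta^T,\qquad I^\Pi=I_\perp+j^\Pi\zeta\zeta^T.\tag{C.1}$$

It follows that $(I^E)^{-1}\zeta=\beta_0/j^E$ and $(I^\Pi)^{-1}\zeta=\beta_0/j^\Pi$. The identity

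$$(I^E)^{-1}-(I^\Pi)^{-1}=(I^E)^{-1}(I^\Pi-I^E)(I^\Pi)^{-1}$$

now gives (6). The same calculation applies to the active blocks.

If $a^T\beta_0=0$, then (6) and $E_K(\Psi U^T)=\mathrm{Id}$ show that $\varphi=a^T(I^\Pi)^{-1}U$ satisfies (B.3). ∎

#### C.1.3 Proof of Theorem 3.c

The variable $\beta_0^TU^E$ is the projection of $\sum_i\eta_i(1-\mathcal E_i)$ on $\mathcal G$. We approximate this sum by variables orthogonal to $\mathcal G$.

For a function $G(u)$ of $u\in[0,\infty)^m$, put $\psi_G=\{\prod_i(1-\partial_i)G\}(\mathcal E)$. We use

$$G_0(u)=\sum_iu_i(\log u_i-\eta_i),\qquad G_1(u)=\int\Phi\Big\{\sum_iu_i\,k(\log u_i-\eta_i-z)\Big\}dz.$$

Here $\Phi$ is smooth with compact support in $(0,\infty)$, and $k$ is smooth with support and values in $[0,1]$. For either function, integration gives

$$E\big(\psi_G\,1\{\mathcal E_i>u_i\text{ for all }i\}\mid Z,C,\Lambda\big)=e^{-\sum u_i}G(u).\tag{C.2}$$

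At $u_i=\theta_i\Lambda(t_i)$, both functions depend on patients with a common time only through their total risk. They do not depend on patients with $t_i=0$, and $G(0)=0$. So $\psi_G$ is orthogonal to (3).

Also $\partial_iG=\partial_jG$ whenever $u_i/\theta_i=u_j/\theta_j$. Under the signed measure (C.2), the events that $i$ or $j$ fails first at a given time therefore have weights in the ratio $\theta_i:\theta_j$, whatever the other outcomes. So $\psi_G$ is orthogonal to (2).

Direct calculation gives

$$\sum_i\eta_i(1-\mathcal E_i)-\psi_{G_0}=\sum_i(f-f')(\mathcal E_i),\qquad f(u)=-u\log u.$$

Given $\varepsilon>0$, take $\Phi$ to be a smooth cutoff of $f$ near zero and infinity, and then take $k$ close to the indicator of $[0,1]$. We can arrange that $f_1(u)=\int\Phi\{uk(z)\}dz$ satisfies

$$E\{(f-f'-f_1+f_1')(\mathcal E_1)\}^2<\varepsilon.$$

Whenever the numbers $\log\mathcal E_i-\eta_i$ are more than one apart, $\psi_{G_1}=\sum_i(f_1-f_1')(\mathcal E_i)$. This event has probability tending to one. Both sides are bounded by a constant independent of $\sigma$. Hence $\limsup_\sigma\sup_\Pi j^E\le m^2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

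### C.2 Matched Pairs

**Theorem 4.** *Assume A1 with $m=2$. Let $Z_1,Z_2$ be independent $N(0,\Sigma)$, with $\Sigma$ nonsingular and $\sigma^2=\beta_0^T\Sigma\beta_0>0$.*

*(a) Let $\Lambda=v\Lambda_0$, where $\Lambda_0$ is fixed and $Ee^{-uv}=e^{-u^\alpha}$ with $0<\alpha<1$. Let $C$ be independent of $v$, with $\Lambda_0(C_i)>0$. Consider the stratified estimator, the marginal estimator divided by $\alpha$, and estimator (4).*

*For $a^T\beta_0=0$, their asymptotic variances for $a^T\beta$ are $a^T\Sigma^{-1}a/(2K\iota)$, with $\iota=\iota^S,\iota^M,\iota^E$ respectively. These satisfy*

$$\iota^S\le\frac1{2\sqrt\pi\,\sigma},\qquad\iota^M\le\alpha^2,\qquad\liminf_{\sigma\to\infty}\iota^E\ge\frac1{12}.$$

*If all patients are followed to graft failure, then $\iota^M=\alpha^2$ and, for every $\sigma$,*

$$\iota^E\ge\frac13\Big\{1+\frac{\alpha^2(1+\alpha)^2}{1+2\alpha-\alpha^2}\Big\}.$$

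*(b) If $\Lambda(t)=t$ and there is no censoring, the smallest eigenvalue of $(I^S)^{-1}I^E$ is at least a positive constant times $\log\sigma$ for large $\sigma$.*

#### C.2.1 Proof of Theorem 4.a

Conditions A3–A5 hold, with $\zeta=\Sigma\beta_0/\sigma^2$. The vectors $Z_i-\zeta\eta_i$ are independent of each other and of $(\eta,C,O)$. Their covariance is $\Sigma_\perp=\Sigma-\sigma^2\zeta\zeta^T$.

Thus $I^E$ and $I^S$ both have the form $2\iota\Sigma_\perp+j\zeta\zeta^T$, whose inverse gives the stated variance. Here

$$\iota^E=\tfrac12E(r_1^2+r_2^2),\qquad\iota^S=E\{p_{12}(1-p_{12})(\Delta_{12}+\Delta_{21})\}.$$

As a function of $\eta_1-\eta_2$, the product $p_{12}(1-p_{12})$ integrates to one. The density of $\eta_1-\eta_2$ is at most $1/(2\sqrt\pi\sigma)$. This bounds $\iota^S$.

The marginal model has coefficient $\alpha\beta_0$. By the same independence, both matrices in its sandwich variance separate into a part along $\zeta$ and the part $2\bar p\,\Sigma_\perp$, where $\bar p$ is the average probability of an observed failure. So $\iota^M=\alpha^2\bar p$.

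Under complete follow-up, the outcomes determine

$$W=\frac{\mathcal E_1}{\mathcal E_1+\mathcal E_2},\qquad X=\frac{\mathcal E_1+\mathcal E_2}{v},$$

and conversely. The variable $W$ is uniform and independent of $(X,v)$. With $R=E(\mathcal E_1+\mathcal E_2\mid X)$, we have $r_1=1-WR$ and $r_2=1-(1-W)R$. Since $ER=2$, it follows that $\iota^E=(1+\operatorname{Var}R)/3$.

The variable $X$ has density $u\,(d/du)^2e^{-u^\alpha}$. Hence $X^\alpha$ has density $(1-\alpha+\alpha u)e^{-u}$, with mean $1+\alpha$ and variance $1+2\alpha-\alpha^2$. Also $\operatorname{Cov}(R,X^\alpha)=\alpha EX^\alpha$, because $\mathcal E_1+\mathcal E_2$ is gamma distributed. The Cauchy–Schwarz inequality gives the last bound in (a).

In general, the same formulas for $r_1,r_2$ hold on the event that both failures are observed. Given $(\mathcal E,v,C)$, this event has probability tending to $1/4$ as $\sigma\to\infty$. Hence $\liminf\iota^E\ge\frac14\cdot\frac13$. ∎

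#### C.2.2 Proof of Theorem 4.b

By the form of the information matrices above, the eigenvalues are among $\iota^E/\iota^S$ and $j^E/j^S$. Here $\iota^E=1$, so the first is at least $2\sqrt\pi\sigma$. Also

$$j^S=E\{(\eta_1-\eta_2)^2p_{12}(1-p_{12})\}=O(1/\sigma).$$

It suffices to show that $j^E$ is at least a constant times $(\log\sigma)/\sigma$.

Put $u_i=t\theta_i$, $u=u_1+u_2$ and

$$h(u_1,u_2)=u^{-1}\,1\{1/\sigma<u<1,\ 1/2<u_1/u_2<2\}.$$

Let $h_0(u)$ and $h_1(u_1)$ be the densities of the images of $h\,d\log u_1\,d\log u_2$ under $\log u$ and $\log u_1$. Each is supported in $(1/(3\sigma),1)$ and bounded by a constant divided by its argument.

Let $n_\sigma$ be the $N(0,\sigma^2)$ density and $N_i(t)=1\{T_i\le t\}$. Define

$$G_t=\frac{h(u_1,u_2)N_1(t)N_2(t)}{n_\sigma(\eta_1)n_\sigma(\eta_2)}+\frac{(h_0-2h_1)(u_1)N_1(t)}{n_\sigma(\eta_1)},\qquad G=\int_{|\log t|<\sigma}G_t\,\frac{dt}t.$$

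Apply Lemma 1 to the groups $\{1\}$, $\{2\}$ and $\{1,2\}$. By the definitions of $h_0$ and $h_1$, $E(\psi G_t)=0$ for every $\psi\in\mathcal H$ orthogonal to $\mathcal G$. This holds for rational $t$, and then for all $t$ by continuity in $L^2$. Taking $\psi=\beta_0^T(U-U^E)$ gives

$$j^E\ge\{E(G\,\beta_0^TU)\}^2/EG^2.$$

Differentiate the survival probabilities in the direction $\beta_0$ and substitute $\eta_i=\log u_i-\log t$. The terms in $\log t$ cancel, leaving

$$E(G_t\,\beta_0^TU)=\iint h\,e^{-u}\,(u\log u-u_1\log u_1-u_2\log u_2)\,d\log u_1\,d\log u_2.$$

On the support of $h$, the last bracket is at least a constant times $u$. So $E(G\,\beta_0^TU)$ is at least a constant times $\sigma\log\sigma$.

For large $\sigma$, every $\eta_i$ in the denominator of a nonzero term satisfies $|\eta_i|\le2\sigma$, where $1/n_\sigma=O(\sigma)$. Also $N_i(t)=1\{\mathcal E_i\le u_i\}$. Hence $|G|$ is at most a constant times

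$$\frac{\sigma^2\,1\{|\eta_1-\eta_2|<1\}}{\max(\mathcal E_1+\mathcal E_2,\,1/\sigma)}+\frac{\sigma}{\max(\mathcal E_1,\,1/\sigma)}.$$

The two terms have second moments $O(\sigma^3\log\sigma)$ and $O(\sigma^3)$. The required lower bound on $j^E$ follows. ∎
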